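# A Short Proof of Corrected Change-Point Guarantees for Graphon Attachment Network Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan, Li, Leng and Wu (2025) estimate the change points of a growing graphon network from its subgraph counts. We give a short, self-contained consistency proof for their procedure. Their main theorem cannot be proved as stated, because it is false: in an example satisfying its hypotheses, every permitted threshold gives the wrong number of changes with probability tending to one. We prove the theorem for all graphons after multiplying its noise level by an explicit factor $\Gamma$. For bounded $\Gamma$ this is the published statement, and a family of edge-count examples shows that the order of $\Gamma$ in the threshold cannot be reduced. The proof uses one bound on the Euclidean norm of the noise, a finite-difference identity, and the triangle inequality.

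## 1. Introduction

Many networks grow one node at a time, and the rule by which newcomers form links may change along the way. The Graphon Attachment Network Model (GAN-M) of Fan et al. (2025) describes this rule by a time-dependent graphon. The expected number of copies of a fixed graph $H$ is then piecewise polynomial in time. Fan et al. locate its breaks with a statistic called WESUM, evaluated on the seeded intervals of Kovács et al. (2023) and followed by the interval distillation of Fan & Wu (2024). Their Theorem 3.1 asserts recovery of the number of changes and gives a localization rate.

The only argument for that theorem known to us is the original one. It bounds the statistic uniformly over intervals and split points, and compares fitted sums of squares on three subintervals. It also imports two results of Yu et al. (2022) and parts of proofs from Kovács et al. (2023) and Fan & Wu (2024). Its concentration step omits the randomness of the latent node variables, and **the theorem is false as stated** (Proposition 4.1). We therefore prove a corrected theorem, for the same model and procedure and with no additional restriction on the graphons.

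Three observations shorten the proof.

1. **One noise bound suffices.** The Euclidean norm of the entire noise vector is already at most the threshold. Every WESUM value is the norm of a projection, so no union bound is needed.
2. **Localization follows from the triangle inequality.** Maximizing WESUM is least squares, so the selected model lies within twice the noise norm of the mean. This replaces the three-interval comparison.
3. **One finite difference measures the signal.** The same elementary estimate serves for detection and localization.

We also prove the required facts about seeded intervals and distillation directly. No result from the change-point literature is assumed.

Several ingredients have precedents. The polynomial form of the mean and the projection form of WESUM are from Fan et al. (2025), and the covering property of distillation is from Fan & Wu (2024). Lemma A.1 is a version of Proposition 8 of Yu et al. (2022), who also separate a deterministic argument from the noise bound. Gavioli-Akilagun & Fryzlewicz (2023) use differencing to detect polynomial breaks, and our counterexample uses their block contrast. Lin et al. (2017) deduce approximate change locations from squared-error bounds. Lemma A.2 is a known martingale inequality (Pinelis, 1994; Rio, 2009).

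Section 2 describes the counts, Section 3 states the theorem, and Section 4 gives the counterexamples. Section 5 concludes. Complete proofs are in the appendix.

**Notations:** We write $\|x\|$ for the Euclidean norm, $\operatorname{dist}$ for Euclidean distance, and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. For a function $g$, put $\operatorname{osc}g=\sup g-\inf g$. A vector on an interval is indexed by the integers in that interval. The simple graph $H$ is fixed and has $v\ge2$ nodes, and $T\ge3$. "Polynomial" always means a polynomial of degree at most $v$.

## 2. Problem Setup

**Definition 2.1** (GAN-M; Fan et al., 2025). Fix a simple graph $G_1$ on $\{1,\dots,m\}$. Let $U=(U_1,U_2,\dots)$ be independent uniform variables on $[0,1]$. At time $t=2,\dots,T$, node $j=m+t-1$ is added to form $G_t$. It is joined to each $i<j$ with probability $h_{T,t}(U_i,U_j)$, where $h_{T,t}:[0,1]^2\to[0,1]$ is symmetric and measurable. Given $U$, all these edge indicators are independent.

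Let $K\ge1$ and $1=\eta_0<\eta_1<\dots<\eta_{K+1}=T+1$. Suppose that $h_{T,t}=g_k$ for $\eta_k\le t<\eta_{k+1}$. Writing $\nu_k=\eta_k-1$, the segments are $(\nu_k,\nu_{k+1}]$. Define

$$
\hom(H,g)=\int_{[0,1]^v}\prod_{ab\in E(H)}g(x_a,x_b)\,dx,
$$

$$
\Delta=\min_{0\le k\le K}(\nu_{k+1}-\nu_k),\qquad
\kappa=\min_{1\le k\le K}|\hom(H,g_k)-\hom(H,g_{k-1})|\le1.
$$

Everything except $H$ and $m$ may depend on $T$.

*Remark 2.2.* We take the attachment function itself to be constant on each segment, not merely its class under relabeling. The original derivation of the mean uses the same convention. Our counterexamples satisfy it, so they apply under either interpretation.

### 2.1. Subgraph Counts

Let $X_t=N_H(G_t)$ count the injections $V(H)\to V(G_t)$ that send edges to edges. Put $X=(X_1,\dots,X_T)$ and $f=\mathbb EX$.

**Lemma 2.3.** *On $(\nu_k,\nu_{k+1}]$, the sequence $f_t$ agrees with a polynomial whose coefficient of $t^v$ is $\hom(H,g_k)$.*

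To describe the noise, choose a root $u\in V(H)$ and, for each edge $ab$, a graphon $g^{ab}\in\{g_0,\dots,g_K\}$. These choices define a *rooted density*

$$
x_u\longmapsto\int_{[0,1]^{v-1}}\prod_{ab\in E(H)}g^{ab}(x_a,x_b)\prod_{a\ne u}dx_a .
$$

Let $\sigma$ be the largest oscillation of a rooted density. When $H$ is an edge, this is the largest oscillation of a degree function. Set

$$
\omega=\max_k\operatorname{osc}g_k,\qquad
\Gamma=1+\omega\sqrt{\log T}+\sigma\sqrt T,\qquad
\lambda_0=T^{v-1/2}\sqrt{\log T}.
$$

**Lemma 2.4.** *There is a constant $C_0\ge1$, depending only on $H$ and $m$, such that*

$$
\mathbb P\big(\|X-f\|\le C_0\Gamma\lambda_0\big)\ge1-T^{-2}.
$$

### 2.2. Why Is a Correction Needed?

Fan et al. (2025) use the noise level $\lambda_0$, without $\Gamma$. Their Lemma A.5 applies McDiarmid's inequality conditionally on $U$, but centers at $\mathbb EX_t$. That inequality controls only $X_t-\mathbb E(X_t\mid U)$.

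The omitted term $\mathbb E(X_t\mid U)-\mathbb EX_t$ can dominate. For a fixed graphon that is not $H$-regular, subgraph counts fluctuate on the scale $T^{v-1/2}$ rather than $T^{v-1}$ (Bhattacharya et al., 2021, Theorem 2.9, and references therein). Our $\sigma$ is modeled on their notion of regularity.

## 3. Learning Changes via WESUM

### 3.1. WESUM

Fix integers $s<t<e$ and restrict all vectors to $(s,e]$. Let $\mathcal P$ be the space of polynomial vectors. Let $\mathcal P_t\supset\mathcal P$ be the space of vectors that are polynomial on each of $(s,t]$ and $(t,e]$. Denote the orthogonal projections onto these spaces by $\Pi$ and $\Pi_t$.

The WESUM weights arise by applying Gram–Schmidt to the vectors $(r-t)^j\mathbf 1\{r>t\}$, $0\le j\le v$, after removing their components in $\mathcal P$. The statistic $\tilde x^t_{s,e}$ is the root sum of squares of the inner products of $x$ with these weights. The nonzero weight vectors form an orthonormal basis of $\mathcal P_t\cap\mathcal P^\perp$. Hence

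$$
\tilde x^t_{s,e}=\|(\Pi_t-\Pi)x\|,\qquad
(\tilde x^t_{s,e})^2=\operatorname{dist}(x,\mathcal P)^2-\operatorname{dist}(x,\mathcal P_t)^2. \tag{1}
$$

### 3.2. Algorithms

Given a threshold $\tau$, Algorithms 1 and 2 of Fan et al. (2025) perform four steps.

1. **Candidates.** For $1\le j\le\lceil\log_{\sqrt2}T\rceil$, put $L=T2^{-(j-1)/2}$. Layer $j$ consists of $2\lceil T/L\rceil-1$ equally spaced intervals of length $L$, the first starting at $0$ and the last ending at $T$. Rounding endpoints outward gives the *seeded intervals*. For each seeded $(s,e]$, put into $\mathcal I$ all intervals with endpoints among $\lfloor s+i(e-s)/44\rfloor$, $0\le i\le44$. In particular, every seeded interval belongs to $\mathcal I$.

2. **Screening.** Retain $(s,e]\in\mathcal I$ if $\tilde X^t_{s,e}>\tau$ for some $s<t<e$.

3. **Distillation.** Make two passes, each starting from all retained intervals and continuing until none remain.
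   - The forward pass repeatedly records the smallest remaining right endpoint and deletes every interval starting before it.
   - The backward pass repeatedly records the largest remaining left endpoint and deletes every interval ending after it.

   List the recorded values as $r_1<r_2<\cdots$ and $l_1<\dots<l_{\hat K}$, respectively. This defines $\hat K$.

4. **Localization.** Put $z_k=(l_k+r_k)/2$, $z_0=1$, $z_{\hat K+1}=T+1$, and $\hat\Delta=\min_{0\le k\le\hat K}(z_{k+1}-z_k)$. With ties broken arbitrarily, take
$$
s_k=\lfloor l_k-\hat\Delta/2\rfloor,\qquad e_k=\lfloor r_k+\hat\Delta/2\rfloor,\qquad
\hat\eta_k\in\arg\max_{l_k<t\le r_k}\tilde X^t_{s_k,e_k}.
$$

The original pseudocode omits the minus sign in the exponent of $L$, which we restore from Kovács et al. (2023, Definition 1). It expresses each deletion as overlap with an interval attaining the recorded endpoint. Because that endpoint is extremal, this is the rule in step 3.

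### 3.3. Theoretical Results

Theorem 3.1 of Fan et al. (2025), which we call the *published statement*, assumes

$$
\kappa\Delta^{v+1/2}\ge c_0T^{v-1/2}\log T,\qquad
C_0\lambda_0<\tau<C_1\kappa\Delta^{v+1/2}-C_0\lambda_0. \tag{2}
$$

It concludes that, with probability at least $1-C_2/T$, we have $\hat K=K$ and all localization errors are at most $C_3(\lambda_0/\kappa)^{1/(v+1/2)}$. The corrected result is as follows.

**Theorem 3.1.** *Let $C_0$ be as in Lemma 2.4, and let $C_1=\frac14\{128(v+1)\}^{-v-1/2}$. Suppose that $\lambda\ge C_0\Gamma\lambda_0$ and*

$$
\lambda<\tau<C_1\kappa\Delta^{v+1/2}-\lambda. \tag{3}
$$

*Then*

$$
\mathbb P\left(\hat K=K,\ \max_{1\le k\le K}|\hat\eta_k-\eta_k|\le(2v+3)\Big(\frac{8\lambda}{\kappa}\Big)^{\frac1{v+1/2}}\right)\ge1-T^{-2}.
$$

We record its main special cases.

1. **Bounded $\Gamma$.** Absorbing $\Gamma$ into the constants gives the published statement, with the same rates and logarithms. This covers constant graphons. It also covers all graphons with $\omega=O(T^{-1/2})$, since $\sigma\le|E(H)|\omega$.

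2. **Regular graphons.** If $\sigma=0$, one may take $\lambda=2C_0T^{v-1/2}\log T$. The published signal condition, with $c_0$ large, then makes (3) nonempty. The only change is that $\log T$ replaces $\sqrt{\log T}$ in the threshold and the error bound. The balanced block models in Scenario 3 of Fan et al. (2025) are of this type, up to null sets.

3. **Arbitrary graphons.** Since $\Gamma\le3\sqrt T$, the choice $\lambda=3C_0T^v\sqrt{\log T}$ is always allowed.

No condition on $K$, $\Delta$ or $\kappa$ is needed beyond (3). The published statement calls $C_1$ large, but it is the constant in a lower bound on the signal, both in the original argument and here. The counterexamples below apply to every choice of constants.

## 4. Counterexamples

Let $H$ be an edge and $m=K=1$. Let $T\to\infty$ along any sequence of multiples of $16$, and put $\eta_1=T/2+1$, so that $\Delta=T/2$. Set $\xi(x)=1$ for $x\le1/2$ and $\xi(x)=-1$ otherwise. Consider

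$$
g_0(x,y)=\tfrac12+\tfrac\alpha2\{\xi(x)+\xi(y)\}+\beta\xi(x)\xi(y),\qquad g_1=g_0+\kappa, \tag{4}
$$

where $\alpha,\beta\in[0,1/8]$ and $\kappa\in(0,1/4]$ may depend on $T$. Here $\sigma=\alpha$ and $\omega=\max(2\alpha,\alpha+2\beta)$, so $\Gamma\asymp1+\alpha\sqrt T+\beta\sqrt{\log T}$.

**Proposition 4.1.** *In model (4), let $\tau=\tau_T>0$ be deterministic.*

*(a) If $\alpha=1/8$, $\beta=0$ and $\tau=o(T^2)$, then $\mathbb P(\hat K\ge2)\to1$.*

*(b) If $\Gamma\to\infty$ and $\tau=o(\Gamma\lambda_0)$, then $\mathbb P(\hat K\ge2)\ge(1-o(1))T^{-1/8}$.*

*(c) If $\alpha=1/8$, $\beta=0$ and $\kappa=T^{-3/4}$, then $\mathbb P(\hat K\ne1)\ge(1-o(1))T^{-1/8}$ for every choice of $\tau_T$.*

For the parameters in (c), we have $\kappa\Delta^{5/2}\asymp T^{7/4}$. Whatever the constants, the signal condition in (2) eventually holds and its threshold range is nonempty. Every threshold in that range is $o(T^2)$, so (a) gives $\mathbb P(\hat K=K)\to0$. This disproves the published statement. By (c), changing the threshold range alone cannot repair it.

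Part (b) shows that both nonconstant terms of $\Gamma$ are needed. In particular, take $\kappa=1/4$ and $\tau=2C_0\lambda_0$. Passing to a subsequence shows that the published statement fails whenever $\Gamma$ is unbounded. Thus, in family (4) with $\kappa=1/4$, it holds with suitable constants exactly when $\Gamma$ is bounded.

## 5. Summary

Consistency of WESUM reduces to a bound on $\|X-f\|$ and a finite-difference estimate. This proves the published guarantee when $\Gamma$ is bounded and a corrected guarantee for all graphons. Our lower bounds concern edge counts and deterministic thresholds. We do not claim that the localization rate is optimal, and we do not analyze the data-driven threshold used in the original simulations.

## References

Bhattacharya, B. B., Chatterjee, A., and Janson, S. Fluctuations of subgraph counts in graphon based random graphs. arXiv:2104.07259, 2021.

Fan, X. and Wu, W. Random interval distillation for detection of change-points in Markov chain Bernoulli networks. arXiv:2403.00600, 2024.

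Fan, X., Li, B., Leng, C., and Wu, W. Learning changes in graphon attachment network models. In *Proceedings of the 42nd International Conference on Machine Learning*, PMLR 267:15779–15803, 2025.

Gavioli-Akilagun, S. and Fryzlewicz, P. Fast and optimal inference for change points in piecewise polynomials via differencing. arXiv:2307.03639, 2023.

Kovács, S., Bühlmann, P., Li, H., and Munk, A. Seeded binary segmentation: a general methodology for fast and optimal changepoint detection. *Biometrika*, 110(1):249–256, 2023.

Lin, K., Sharpnack, J., Rinaldo, A., and Tibshirani, R. J. A sharp error analysis for the fused lasso, with application to approximate changepoint screening. In *Advances in Neural Information Processing Systems*, 30, 2017.

Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *The Annals of Probability*, 22(4):1679–1706, 1994.

Rio, E. Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability*, 22:146–163, 2009.

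Yu, Y., Chatterjee, S., and Xu, H. Localising change points in piecewise polynomials of general degrees. *Electronic Journal of Statistics*, 16(1):1855–1890, 2022.

## A. Appendix

### A.1. Proofs

The two auxiliary lemmas are proved in Section A.2. Proposition 4.1 plays no part in the proof of Theorem 3.1.

**Proof of Lemma 2.3.** Call the nodes of $G_{\eta_k}$ old and the other $t-\eta_k$ nodes of $G_t$ new. Every pair containing a new node is joined according to $g_k$.

Group the injections by the set of nodes of $H$ sent to new nodes and by the images of the remaining nodes. If that set has size $j$, the group has $\prod_{i=0}^{j-1}(t-\eta_k-i)$ members. Each preserves edges with the same probability, which does not depend on $t$. Only the group with $j=v$ contributes to $t^v$, and its probability is $\hom(H,g_k)$. □

**Proof of Lemma 2.4.** Let $p=2\log T$, and let $C$ denote constants depending only on $H$ and $m$. Fix $t$. At most $CT^{v-1}$ injections use a given node, and at most $CT^{v-2}$ use two given nodes.

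*Edges.* Put $F=\mathbb E(X_t\mid U)$. Given $U$, there are at most $CT^2$ independent edge indicators, and each affects $X_t$ by at most $CT^{v-2}$. Lemma A.2(ii) gives

$$
\|X_t-F\|_p\le C\sqrt p\,T^{v-1}. \tag{5}
$$

*Latent variables.* Write $F=\sum_\varphi F_\varphi$, where $F_\varphi$ is the conditional probability that the injection $\varphi$ preserves edges. It depends only on the $U_j$ in the image of $\varphi$, and $\operatorname{osc}F_\varphi\le|E(H)|\omega$. Let

$$
D_i=\mathbb E(F\mid U_1,\dots,U_i)-\mathbb E(F\mid U_1,\dots,U_{i-1}).
$$

Only injections using $i$ contribute to $D_i$. Thus changing one $U_j$ with $j<i$ changes $D_i$ by at most $C\omega T^{v-2}$. Moreover,

$$
|\mathbb E(D_i\mid U_i)|\le\sum_{\varphi\text{ using }i}|\mathbb E(F_\varphi\mid U_i)-\mathbb EF_\varphi|
\le C\sigma T^{v-1}+C\omega T^{v-2}.
$$

Indeed, $\mathbb E(F_\varphi\mid U_i)$ is a rooted density evaluated at $U_i$, except possibly for the at most $CT^{v-2}$ injections using two nodes of $G_1$.

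Applying Lemma A.2(ii) conditionally on $U_i$ gives $\|D_i\|_p\le C(\sigma T^{v-1}+\omega\sqrt p\,T^{v-3/2})$. By Lemma A.2(i),

$$
\|F-f_t\|_p\le C\sqrt p\,T^{v-1}\big(\sigma\sqrt T+\omega\sqrt p\big). \tag{6}
$$

Finally, (5), (6) and the triangle inequality in $L^{p/2}$ give

$$
\big(\mathbb E\|X-f\|^p\big)^{2/p}\le\sum_{t=1}^T\|X_t-f_t\|_p^2\le(C\Gamma\lambda_0)^2.
$$

By Markov's inequality, $\|X-f\|>\mathrm eC\Gamma\lambda_0$ has probability at most $\mathrm e^{-p}=T^{-2}$. □

**Proof of Theorem 3.1.** By Lemma 2.4, it suffices to argue deterministically under the assumption $\|X-f\|\le\lambda$. Then (1) gives

$$
|\tilde X^t_{s,e}-\tilde f^t_{s,e}|\le\lambda\qquad\text{for all }s<t<e. \tag{7}
$$

As in Lemma A.1, put $\rho(d)=\frac\kappa4\{d/(2v+2)\}^{v+1/2}$. Condition (3) reads $\lambda<\tau<\rho(\Delta/64)-\lambda$. Since $\kappa\le1\le\lambda$, it forces $\Delta/64\ge2v+2$.

**Step 1: screening.** Say that $(s,e]$ *straddles* $\nu_k$ if $s<\nu_k<e$. On an interval straddling no $\nu_k$, we have $f\in\mathcal P$, so $\tilde X^t_{s,e}\le\lambda<\tau$ by (7). Hence every retained interval straddles some $\nu_k$.

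The layer lengths decrease by factors of $\sqrt2$ from $T$ to at most $\sqrt2$, so some layer has $\Delta/16<L\le\Delta/8$. Before rounding, its centers run from $L/2$ to $T-L/2$ in steps of at most $L/2$. For each $1\le k\le K$, one center is therefore within $L/4$ of $\nu_k$. The corresponding seeded interval $J_k=(s,e]$ satisfies

$$
\nu_k-s,\ e-\nu_k\in[L/4,\ 3L/4+1]\subset[\Delta/64,\ \Delta/8].
$$

On $J_k$ we have $f\in\mathcal P_{\nu_k}$. By (1) and Lemma A.1,

$$
\tilde f^{\nu_k}_{s,e}=\operatorname{dist}(f,\mathcal P)\ge\rho(\Delta/64)>\tau+\lambda.
$$

Thus $J_k$ is retained, by (7).

**Step 2: distillation.** We claim that each pass has exactly $K$ rounds and that

$$
\nu_k-\Delta/8\le l_k<\nu_k<r_k\le\nu_k+\Delta/8. \tag{8}
$$

Suppose that, before forward round $k$, the intervals $J_k,\dots,J_K$ remain and every remaining interval straddles some $\nu_j$ with $j\ge k$. This holds for $k=1$. All remaining right endpoints exceed $\nu_k$, and $J_k$ is available, so $\nu_k<r_k\le\nu_k+\Delta/8$. The round deletes every interval straddling $\nu_k$ and none of $J_{k+1},\dots,J_K$. The hypothesis therefore passes to $k+1$, and nothing remains after round $K$.

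The backward pass is symmetric. This proves (8) and $\hat K=K$.

**Step 3: localization.** By (8), $|z_k-\nu_k|\le\Delta/16$ for $1\le k\le K$, and this also holds for $k=0,K+1$. Hence $|\hat\Delta-\Delta|\le\Delta/8$, so both $\nu_k-s_k$ and $e_k-\nu_k$ lie in $[\Delta/4,\Delta]$. Work on $(s_k,e_k]$, where $f\in\mathcal P_{\nu_k}$.

By (1), $\hat\eta_k$ minimizes $\operatorname{dist}(X,\mathcal P_t)$ over $t\in(l_k,r_k]$. This range contains $\nu_k$. Therefore

$$
\operatorname{dist}(f,\mathcal P_{\hat\eta_k})
\le\lambda+\operatorname{dist}(X,\mathcal P_{\hat\eta_k})
\le\lambda+\operatorname{dist}(X,\mathcal P_{\nu_k})\le2\lambda.
$$

Let $d=|\hat\eta_k-\nu_k|\le\Delta/8$. Every element of $\mathcal P_{\hat\eta_k}$ is a single polynomial on $(\nu_k-d,\nu_k+d]$. If $d\ge v+1$, Lemma A.1 thus gives $\rho(d)\le2\lambda$. If $d<v+1$, the same bound holds because $\rho(d)<1$. Solving for $d$ yields

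$$
|\hat\eta_k-\eta_k|\le d+1\le(2v+3)(8\lambda/\kappa)^{1/(v+1/2)}.\qquad\square
$$

**Proof of Proposition 4.1.** Write $T=16b$, $\xi_i=\xi(U_i)$, and $W_r=\sum_{i\le r}\xi_i$. Summing (4) over ordered pairs of distinct nodes gives

$$
X_r=\tfrac12r(r-1)+\alpha(r-1)W_r+\beta(W_r^2-r)+\kappa n_r+\zeta_r. \tag{9}
$$

Here $n_r\le T^2$ counts the ordered pairs governed by $g_1$, so $n_r=0$ for $r\le8b$. The term $\zeta_r=X_r-\mathbb E(X_r\mid U)$ satisfies $\mathbb E(\zeta_r^2\mid U)\le T^2$.

The intervals $(0,4b]$ and $(4b,8b]$ belong to $\mathcal I$: use the grid points $i=0,11,22$ of $(0,T]$. If both are retained, then $(0,4b]$ survives the first backward round, so $\hat K\ge2$.

Let $(s,e]$ be either interval. Let $w$ take the values $-1,3,-3,1$ on its four consecutive blocks of length $b$, and vanish elsewhere. Put $Y=\langle w,X\rangle$. Third differences annihilate quadratics, so $w\perp\mathcal P$ and

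$$
Y=\sum_rw_r\{\alpha(r-1)W_r+\beta W_r^2+\zeta_r\}. \tag{10}
$$

On $(s,e]$ we have

$$
w=-\mathbf 1+4\cdot\mathbf 1_{(s+b,e]}-6\cdot\mathbf 1_{(s+2b,e]}+4\cdot\mathbf 1_{(s+3b,e]}.
$$

The residual $X-\Pi X$ is orthogonal to $\mathbf 1$. Since $\mathbf 1_{(t,e]}\in\mathcal P_t$, (1) also gives $|\langle\mathbf 1_{(t,e]},X-\Pi X\rangle|\le\sqrt T\,\tilde X^t_{s,e}$. As $Y=\langle w,X-\Pi X\rangle$, we obtain

$$
|Y|>14\sqrt T\,\tau\quad\Longrightarrow\quad(s,e]\text{ is retained}. \tag{11}
$$

*(a)* By (10), $Y=\frac18\sum_ia_i\xi_i+O_{\mathbb P}(T^2)$, where $a_i=\sum_{r\ge i}w_r(r-1)$. We have $|a_i|\le T^2$ for all $i$, and $a_i\ge b^2$ for $s+3b<i\le s+7b/2$. Thus $\sum_ia_i^2\asymp T^5$.

By the Lindeberg central limit theorem, $8Y/(\sum_ia_i^2)^{1/2}$ converges in law to a standard normal variable. Since $\sqrt T\tau=o(T^{5/2})$, (11) shows that each of the two intervals is retained with probability tending to one.

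*(b)* Put $\mu=\sqrt{(\log T)/T}$. Define a law $\mathbb Q$ by giving $U_i$ the density $1+\mu\xi$ for $i\in(3b,4b]\cup(7b,8b]$, leaving the rest of the model unchanged. Then

$$
\mathbb E\big[(d\mathbb Q/d\mathbb P)^2\big]=(1+\mu^2)^{T/8}\le T^{1/8}.
$$

Under $\mathbb Q$, the variable $W_r$ has mean $M_r\in[0,\mu T]$ and variance at most $T$. On $(s,e]$ we have $M_r=M_s+\mu\max(r-s-3b,0)$, with $M_0=0$. Subtracting the polynomial $\alpha(r-1)M_s+\beta M_s^2$ leaves only the last block, so

$$
\sum_rw_r\{\alpha(r-1)M_r+\beta M_r^2\}
\ge\sum_{j=1}^b(3b\alpha\mu j+\beta\mu^2j^2)
\ge B:=\tfrac13(\alpha+\beta\mu)\mu b^3.
$$

Since $\Gamma\to\infty$, we have $B\asymp\sqrt T\,\Gamma\lambda_0$. By (10), the difference between $Y$ and the left side has $L^1(\mathbb Q)$ norm

$$
O\big((\alpha+\beta\mu)T^{5/2}+T^2\big)=O\big(B/\sqrt{\log T}+T^2\big)=o(B).
$$

Also $\sqrt T\tau=o(B)$. Applying (11) to both intervals gives $\mathbb Q(\hat K\ge2)\to1$. The claim follows from the Cauchy–Schwarz bound

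$$
\mathbb Q(\hat K\ge2)^2\le T^{1/8}\,\mathbb P(\hat K\ge2).
$$

*(c)* Here $\Gamma\lambda_0\asymp T^2\sqrt{\log T}$, so (b) applies along those $T$ with $\tau\le T^2(\log T)^{1/4}$. For the remaining $T$, put $q_r=r(r-1)/2$. By (1), every statistic is at most $\|X-q\|$. By (9), $\mathbb E\|X-q\|^2=O(T^4)$. Markov's inequality now gives $\mathbb P(\hat K=0)\to1$ along these $T$. □

### A.2. Lemmas

**Lemma A.1.** *Let $1\le k\le K$ and $v+1\le d\le\Delta$. For every polynomial $q$, the restriction of $f-q$ to $(\nu_k-d,\nu_k+d]$ has norm at least*

$$
\rho(d)=\frac\kappa4\Big(\frac d{2v+2}\Big)^{v+1/2}.
$$

*Proof.* By Lemma 2.3, on at least one half of the interval, $f-q$ is a polynomial $R$ whose coefficient $a$ of $t^v$ satisfies $|a|\ge\kappa/2$. Put $n=\lfloor d/(v+1)\rfloor\ge d/(2v+2)$. That half contains $n$ disjoint progressions $r,r+n,\dots,r+vn$. On each,

$$
\sum_{j=0}^v(-1)^{v-j}\binom vjR(r+jn)=v!\,a\,n^v.
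$$

Each progression therefore has a point where $|R|\ge2^{-v}v!\,|a|n^v\ge\kappa n^v/4$. These $n$ points give norm at least $\kappa n^{v+1/2}/4\ge\rho(d)$. □

**Lemma A.2.** *Let $p\ge2$.*

*(i) Bounded martingale differences satisfy $\|\sum_iD_i\|_p^2\le p\sum_i\|D_i\|_p^2$.*

*(ii) Let $F$ be a bounded measurable function of finitely many independent variables. If changing the $i$th variable changes $F$ by at most $c_i$, then $\|F-\mathbb EF\|_p^2\le p\sum_ic_i^2$.*

*Proof.* For (i), by induction it suffices to show

$$
\|Z+D\|_p^2\le\|Z\|_p^2+(p-1)\|D\|_p^2
$$

for bounded $Z,D$ with $\mathbb E(D\mid Z)=0$. This is clear if $Z=0$ almost surely. Otherwise, $M(x)=\mathbb E|Z+xD|^p$ is convex with $M'(0)=0$ and $M(0)>0$, so it is positive everywhere. The function $\psi=M^{2/p}$ satisfies $\psi'(0)=0$. Since $2/p\le1$, Hölder's inequality gives

$$
\psi''\le\tfrac2pM^{2/p-1}M''=2(p-1)M^{2/p-1}\,\mathbb E\big(|Z+xD|^{p-2}D^2\big)\le2(p-1)\|D\|_p^2.
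$$

Integrating twice proves the claim. For (ii), apply (i) to the Doob martingale of $F$, whose $i$th increment is bounded by $c_i$. □
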